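\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\bb}{\mathbf b}

\title{Optimal triangulations for bounded variable products:\\ the area bound is exact up to an iterated logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the minimum number of triangles in a piecewise linear (pwl.) interpolation of $xy$ over a box $B$ with $L_\infty$-error at most $\varepsilon$. By a result of Pottmann et al., at least $|B|/(2\sqrt5\,\varepsilon)$ triangles are needed. B\"armann et al.\ came within a factor $\sqrt5/2$ of this bound, and cutting an optimal tiling of the plane to the box disturbs on the order of $\varepsilon^{-1/2}$ triangles. We prove that the minimum is
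\[
\frac{|B|}{2\sqrt5\,\varepsilon}+O\Bigl(\log^*\frac{|B|}{\varepsilon}\Bigr),
\]
where $\log^*$ is the iterated logarithm, and that the error term has exactly this order for almost all values of $|B|/\varepsilon$. For a sequence of values given by the Fibonacci numbers, we construct triangulations that are optimal up to one triangle. Over an arbitrary polygon, the error term is polylogarithmic. In contrast, for the general and one-sided approximations of Burlacu, Hager and Hildebrand, the error term over a box is always of order $(|B|/\varepsilon)^{1/2}$.
\end{abstract}

\section{Introduction}

We consider pwl.\ approximations of the product $xy$ over a box $B\subset\R^2$, that is, a rectangle with axis-parallel sides. This is the form in which a product of two bounded variables enters a mixed-integer model, and the size of the model is governed by the number of triangles. We write $|B|$ for the area of $B$ and ask how many triangles are needed for an error of at most $\varepsilon$.

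\paragraph{Scope: Bounded Domains}
Over the whole plane, optimal triangulations for interpolations \cite{Pottmann} and for general approximations \cite{BHH} are periodic tilings by a triangle of maximum area. These triangles have no axis-parallel edge, so they never tile a box. The bounded case is one of the open directions listed by Burlacu, Hager and Hildebrand \cite{BHH}.

\paragraph{Excess}
Dividing $|B|$ by the maximum area of a feasible triangle gives a lower bound on the number of triangles, which we call the \emph{area bound}. The \emph{excess} is the amount by which an optimal triangulation exceeds it. For interpolations, the optimal number of triangles depends only on
\[
S:=\frac{|B|}{4\varepsilon}.
\]
We denote it by $N(S)$. The area bound is $|B|/(2\sqrt5\,\varepsilon)=2S/\sqrt5$, and the excess is $E(S):=N(S)-2S/\sqrt5$.

\paragraph{Goal of This Paper}
We want to know the order of the excess. At least of order $\sqrt S$ triangles of a periodic tiling meet the boundary of $B$, so one might expect an excess of that order. This is correct for general approximations. For interpolations the boundary costs almost nothing, and what it does cost depends on the arithmetic of $S$.

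\subsection{Related Work}

\paragraph{Unbounded domains}
Pottmann et al.\ \cite{Pottmann} found the maximum area $2\sqrt5\,\varepsilon$ for interpolations. Atariah, Rote and Wintraecken \cite{ARW} showed that deviations at the vertices permit larger triangles. Burlacu, Hager and Hildebrand \cite{BHH} determined the maximum area for general and one-sided approximations. We use their edge products and their area identity throughout.

\paragraph{Bounded domains}
It is remarked in \cite{ARW}, without an error term, that the area bound is attained asymptotically as $\varepsilon\to0$. The closest earlier work is that of B\"armann, Burlacu, Hager and Kutzer \cite{BBHK}. They found optimal triangulations of boxes with up to five triangles and introduced the \emph{crossing swords} scheme, which is within a factor $\sqrt5/2$ of the optimum. The recent triangulations of Ploussard et al.\ \cite{PUIP} use $S$ triangles and so have the same asymptotic ratio.

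\paragraph{Related methods}
Our constructions use the lattice of the ring $\Z[\varphi]$, where $\varphi=(1+\sqrt5)/2$. Boshernitzan and Delecroix \cite{BD} studied this lattice, and its rigidity, for the opposite problem, in which edge products are bounded from below. Our Lemma~\ref{lem:flip} is a planar version of the extension lemma for veering triangulations of Minsky and Taylor \cite[Lemma 3.2]{MT}. We prove it by edge flips and the classical reduction of binary quadratic forms (see \cite{Conway}). Developing maps and dislocations are standard notions from geometric topology and crystallography. The question itself resembles that of Erd\H os and Graham \cite{EG} on the wasted area in packings of unit squares.

\paragraph{Contributions}
Table~\ref{tab} summarizes the results. Here $\log^*S$ is the number of times the logarithm must be applied to $S$ to reach a value of at most $1$, and $F_n$ and $L_n$ are the Fibonacci and Lucas numbers.

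\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|l|}
\hline
Approximation type & Domain & Area bound & Excess\\ \hline
Interpolation & every box & $|B|/(2\sqrt5\,\varepsilon)$ & $O(\log^*S)$\\
Interpolation & almost every box & $|B|/(2\sqrt5\,\varepsilon)$ & $\Theta(\log^*S)$\\
Interpolation & Fibonacci boxes & $|B|/(2\sqrt5\,\varepsilon)$ & at most $4/\sqrt5$\\
Interpolation & polygon $P$ & $|P|/(2\sqrt5\,\varepsilon)$ & polylogarithmic\\ \hline
General & every box & $3\sqrt3\,|B|/(32\varepsilon)$ & $\Theta(\sqrt S)$\\
Over/underestimation & every box & $3\sqrt3\,|B|/(16\varepsilon)$ & $\Theta(\sqrt S)$\\ \hline
\end{tabular}
\caption{Optimal numbers of triangles for $xy$. The area bounds are from \cite{Pottmann,BHH}.}
\label{tab}
\end{table}

\begin{theorem}[Interpolations over boxes]\label{thm:main}
There are absolute constants $c,C>0$ with the following properties.
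\begin{enumerate}
\item[(i)] For every $S\ge2$, we have $0\le N(S)-2S/\sqrt5\le C\log^*S$.
\item[(ii)] The set of $S\in[X,2X]$ with $N(S)-2S/\sqrt5\le c\log^*S$ has Lebesgue measure $o(X)$ as $X\to\infty$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof in Section~\ref{sec:pmain}.}

\begin{theorem}[Fibonacci boxes]\label{thm:fib}
For odd $n\ge3$, let $S_n:=\sqrt5F_n-2$. Then $2F_n-1\le N(S_n)\le 2F_n$.
\end{theorem}
\noindent\textit{Proof in Section~\ref{sec:pother}.} For example, $26$ triangles suffice for $S_7\approx27.07$. A triangulation in which every triangle has an axis-parallel edge needs at least $28$.

\begin{theorem}[Interpolations over polygons]\label{thm:poly}
For every simple polygon $P$, the minimum number of triangles in an interpolation of $xy$ over $P$ with error at most $\varepsilon$ is
\[
\frac{|P|}{2\sqrt5\,\varepsilon}+O_P\Bigl(\log^2\frac1\varepsilon\,\log^*\frac1\varepsilon\Bigr)\qquad(\varepsilon\to0).
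\]
\end{theorem}
\noindent\textit{Proof in Section~\ref{sec:pother}.} A linear change of variables transfers this result to every indefinite quadratic function, with the corresponding area bound.

\begin{theorem}[General and one-sided approximations]\label{thm:gen}
Suppose that each triangle may carry its own affine function, whose error must lie in a fixed interval of length $\sigma$. Thus $\sigma=2\varepsilon$ for general approximations and $\sigma=\varepsilon$ for over- and underestimations. For $|B|/\sigma\ge1$, the minimum number of triangles is
\[
\frac{3\sqrt3}{16}\,\frac{|B|}{\sigma}+\Theta\Bigl(\sqrt{|B|/\sigma}\Bigr).
\]
\end{theorem}
\noindent\textit{Proof in Section~\ref{sec:pgen}.}

\medskip
The iterated logarithm has the following origin. Polygons in the golden lattice can be triangulated without any loss, and this gives nearly perfect boxes of certain special areas. To reach other areas we insert a single dislocation. Its position can be prescribed to $m$ digits at bounded cost, provided that its strength is polynomially small in $m$. One dislocation therefore improves the relative precision of the area from $m^{-O(1)}$ to $e^{-m}$. The lower bound shows that a bounded amount of excess cannot achieve substantially more.

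\paragraph{Outline}
Section~\ref{sec:def} fixes the terminology. Section~\ref{sec:red} introduces the lattice and the basic building blocks. Section~\ref{sec:con} constructs boxes of adjustable area, and Section~\ref{sec:str} analyzes triangulations of small excess. The four theorems are proved in Section~\ref{sec:proofs}.

\section{Definitions}\label{sec:def}

Triangulations are finite and face-to-face. The letters $c$ and $C$, and the constants implied by $O(\cdot)$ and $\asymp$, are positive and absolute unless stated otherwise. They may change from line to line.

The \emph{edge product} of a vector $z=(z_x,z_y)$ is $k(z):=z_xz_y$. An edge is \emph{ascending} if $k>0$ and \emph{descending} if $k<0$. The error of interpolating $xy$ linearly over a triangle equals $\frac14\max|k(e)|$, where $e$ ranges over its edges \cite[Lemmas 3 and 4]{ARW}. Except in Section~\ref{sec:pgen}, we scale the plane so that $\varepsilon=1/4$. Then $S$ is the area of the box.

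\begin{definition}[Admissibility and deficiency]
A triangle is \emph{admissible} if $|k(e)|\le1$ for each of its edges. With $A^*:=\sqrt5/2$, its \emph{deficiency} is $\delta(T):=1-|T|/A^*$. The deficiency of a family of triangles is the sum of their deficiencies.
\end{definition}

An admissible triangulation of a polygon $P$ with deficiency $D$ has $|P|/A^*+D$ triangles. So the excess of $P$ is the least possible deficiency.

The \emph{boosts} $\beta_u(x,y):=(ux,y/u)$, $u\ne0$, are the pseudo-Euclidean motions of \cite{Pottmann}. They preserve area and edge products, so all boxes of the same area are equivalent. Shrinking one coordinate preserves admissibility, so $N(S)$ is nondecreasing. Cutting a box into boxes of area at most $1$ gives $N(S)\le2\lceil S\rceil$.

\begin{definition}[Patch]
A \emph{patch} is an oriented triangulated disc together with a continuous map to the plane that sends each triangle affinely, preserving orientation, onto an admissible triangle. The map need not be injective.
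\end{definition}

If the boundary of a patch traverses a simple polygon once, then the patch is a triangulation of that polygon. Indeed, the number of preimages of a generic point is the winding number of the boundary, so the triangles tile the polygon. The tiling is face-to-face because the triangles around any vertex or edge already cover a neighborhood of it in the polygon.

\begin{definition}[Copies]
A vector $z'$ is a \emph{$\theta$-copy} of $z$ if both $z'_x/z_x$ and $z'_y/z_y$ lie in $[e^{-\theta},e^\theta]$. A path is a $\theta$-copy of another path if this holds edge by edge.
\end{definition}

\section{Reduction to lattice polygons}\label{sec:red}

\subsection{Single triangles and axis-parallel cuts}

A triangle of area $A$ with edge products $k_1,k_2,k_3$ satisfies the identity \cite[Section 5.2]{BHH}
\begin{equation}\label{eq:area}
4A^2=(k_1+k_2-k_3)^2-4k_1k_2 .
\end{equation}
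The right-hand side is symmetric in the $k_i$. Call a vertex of $[-1,1]^3$ \emph{mixed} if its coordinates are not all equal.

\begin{lemma}[Single triangle]\label{lem:single}
Let $T$ be admissible. Then $\delta(T)\ge0$, and $(k_1,k_2,k_3)$ is within distance $C\delta(T)$ of a mixed vertex. If $T$ has an axis-parallel edge, then $|T|\le1$ and $\delta(T)>1/10$.
\end{lemma}
\begin{proof}
The right-hand side of \eqref{eq:area} is strictly convex in each variable. It equals $5$ at the mixed vertices and $-3$ at the other two, so its maximizers on the cube are exactly the mixed vertices. At $(1,1,-1)$ its gradient is $(2,2,-6)$, so it decreases at a linear rate in every direction into the cube. Symmetry and compactness give the second claim. If $k_3=0$, then $2A=|k_1-k_2|\le2$, and $1-2/\sqrt5>1/10$.
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Let a simple polygon be cut by axis-parallel segments into pieces that have admissible triangulations of total deficiency $D$. Then it has an admissible triangulation of deficiency at most $31D$, obtained without subdividing any edge that is not axis-parallel. In particular, $E(\sum_i s_i)\le31\sum_iE(s_i)$ for all positive numbers $s_i$.
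\end{lemma}
\begin{proof}
A vertex that lies in the relative interior of an edge lies on a cut, and it is an endpoint of an axis-parallel edge on the other side of the cut. By Lemma~\ref{lem:single} there are at most $30D$ such vertices. Join each of them to the opposite vertex of the triangle in whose edge it lies. The new edge is admissible, since $k$ is affine along axis-parallel lines. Each step adds one triangle and no vertex. For the last claim, place boxes of equal height side by side.
\end{proof}

\subsection{The golden lattice}

Let $\Lambda:=\{(\alpha,\alpha'):\alpha\in\Z[\varphi]\}$, where $\alpha'$ is the Galois conjugate of $\alpha$. This lattice has covolume $\sqrt5$, and $k$ takes nonzero integer values on $\Lambda\setminus\{0\}$. The vectors of $\Lambda$ with $|k|=1$ are called \emph{units}. They are the vectors $\pm\uu_n$, or equivalently $\pm\vv_n$, for $n\in\Z$, where
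\[
\uu_n:=\bigl(\varphi^n,(-1)^n\varphi^{-n}\bigr),\qquad \vv_n:=\bigl((-1)^n\varphi^{-n},\varphi^n\bigr).
\]
Both sequences satisfy the Fibonacci recursion. Moreover,
\begin{equation}\label{eq:units}
|\det(\uu_a,\uu_b)|=\sqrt5F_{|a-b|},\qquad L_n\uu_a=\uu_{a+n}+\uu_{a-n}\quad\text{for even }n .
\end{equation}
The three maps
\begin{equation}\label{eq:sym}
(x,y)\mapsto(-x,-y),\qquad (x,y)\mapsto(y,x),\qquad (x,y)\mapsto(\varphi x,-y/\varphi)
\end{equation}
preserve $\Lambda$, area and $|k|$. The second exchanges $\uu_n$ and $\vv_n$, and the third sends $\uu_n$ to $\uu_{n+1}$. A \emph{unit triangle} is a lattice triangle whose edges are units. By \eqref{eq:area} it has edge products of both signs and deficiency $0$.

\begin{lemma}[Unit triangulations]\label{lem:flip}
Let $Q$ be a simple polygon with vertices in $\Lambda$. Every set of noncrossing unit lattice segments in $Q$ that covers $\partial Q$ extends to a triangulation of $Q$ by unit triangles.
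\end{lemma}
\begin{proof}
Among the extensions to a triangulation that uses all lattice points of $Q$, choose one that minimizes $\sum_e|k(e)|$. By Pick's theorem all its triangles have area $\sqrt5/2$. Let $e$ be an edge for which $\kappa:=|k(e)|$ is largest, and suppose that $\kappa\ge2$. Then $e$ is not prescribed. By \eqref{eq:sym} we may assume $k(e)=\kappa$.

Let $f$ and $g$, with $f+g=e$, be the other edges of a triangle adjacent to $e$. Put $t:=\kappa+k(f)-k(g)\in\Z$. By \eqref{eq:area},
\[
t^2=5+4\kappa\,k(f),\qquad (2\kappa-t)^2=5+4\kappa\,k(g).
\]
Thus $t$ is odd, and $\kappa\ne2$ because $5$ is not a square modulo $8$. Both squares are at most $4\kappa^2+5<(2\kappa+1)^2$, so $0<t<2\kappa$.

On a given side of $e$, the lattice points that form a triangle of area $\sqrt5/2$ with $e$ differ by multiples of $e$. Adding $e$ to $f$ increases $t$ by $2\kappa$. Hence exactly one of these points satisfies $0<t<2\kappa$. By central symmetry, the two triangles at $e$ form a parallelogram. Its other diagonal has
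\[
k(f-g)=2k(f)+2k(g)-\kappa=\frac{(t-\kappa)^2-5}{\kappa}\in(-\kappa,\kappa).
\]
Flipping $e$ decreases the sum, a contradiction.
\end{proof}

\begin{lemma}[Moving vertices]\label{lem:sign}
If the vertices of a unit triangle are moved so that both coordinates of every edge keep their signs, then its orientation is preserved.
\end{lemma}
\begin{proof}
Some vertex has edges $e,f$ with $k(e)k(f)<0$. The two terms $e_xf_y$ and $-e_yf_x$ of $\det(e,f)$ then have the same sign, and neither changes sign.
\end{proof}

\subsection{Two building blocks}

\begin{lemma}[Fibonacci box]\label{lem:fib}
For odd $n\ge3$, a box of area $S_n=\sqrt5F_n-2=\varphi^n+\varphi^{-n}-2$ has an admissible triangulation with $2F_n$ triangles. Hence $E(S_n)\le4/\sqrt5$.
\end{lemma}
\begin{proof}
The parallelogram spanned at the origin by $\uu_0=(1,1)$ and $\vv_n=(-\varphi^{-n},\varphi^n)$ has area $\sqrt5F_n$. Lemma~\ref{lem:flip} cuts it into $2F_n$ unit triangles. Its diagonals have $|k|=L_n>1$, so they are not edges. Let $B:=[0,1-\varphi^{-n}]\times[1,\varphi^n]$, which has area $S_n$.

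Every lattice point $z$ in the interior of the parallelogram lies in the interior of $B$. Indeed, $z_y\le1$ would give $|k(z)|<1$, and $z_x\le0$ would give $|k(z-\vv_n)|<1$. The other two sides follow by central symmetry.

Move each corner of the parallelogram to the nearest point of $B$, which is a corner of $B$. The four sides become axis-parallel. The coordinates of all other edges keep their signs and do not grow in absolute value. A triangle on a side keeps its orientation because its third vertex is interior to $B$. All others keep it by Lemma~\ref{lem:sign}. The result is a patch bounded by $\partial B$.
\end{proof}

\begin{lemma}[Lucas triangle]\label{lem:lucas}
Let $n\ge2$ be even. A right triangle with axis-parallel legs whose lengths have product $L_n^2$ has an admissible triangulation of deficiency at most $2$. In it, the hypotenuse consists of $L_n$ equal edges with $|k|=1$.
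\end{lemma}
\begin{proof}
After a boost, a reflection and a translation, the vertices are $(0,0)$, $(L_n,0)$ and $(L_n,L_n)$. By \eqref{eq:units} and Lemma~\ref{lem:flip}, the triangle with vertices $0$, $\uu_n$ and $L_n\uu_0$ has a unit triangulation. The segment from $\uu_n$ to $(L_n,0)$ has $|k|=\varphi^{-2n}$ and cuts the remainder into two admissible triangles.
\end{proof}

\section{Boxes of adjustable area}\label{sec:con}

We start from a core whose top and bottom sides are modeled on lattice paths of slightly different widths. We then enlarge it repeatedly, each time adding a strip either above or below. The two choices contribute different numbers of triangles, so each step encodes one digit of the area. The pieces do not fit exactly, and we first show that a small mismatch can be absorbed at a proportionally small cost.

\subsection{Attaching a lattice polygon}

Let $\Pi=(P_0,\dots,P_n)$ be a lattice path with edges in $\{\uu_{-2},\uu_{-1},\uu_0\}$. Let $\Pi^+$ be a lattice path from $P_0$ to $P_n$ with edges in $\{\uu_a:a\in\Z\}$. Let $V$ be the sum of $|e_y|$ over the edges of both paths, and let $\vv$ be a unit with $h:=\vv_y>0$. We denote by $Q$ the polygon bounded by $\Pi$, by $\Pi^++\vv$, and by the two \emph{lateral edges} $\vv$ at $P_0$ and $P_n$.

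For a path $\Pi'=(P'_0,\dots,P'_n)$ running from left to right, let $u$ be the ratio of its width to that of $\Pi$. Its \emph{mismatch} is
\[
\mu:=\max_i\bigl\|\beta_u^{-1}(P'_i-P'_0)-(P_i-P_0)\bigr\|_\infty .
\]

\begin{lemma}[Attachment]\label{lem:attach}
There are constants $c_0,C_0>0$ such that the following holds. Suppose that $h\ge C_0V$, that $\mu\le c_0$, and that the edges of $\Pi'$ satisfy $|k|\le1$. Then there is a patch with $|Q|/A^*$ triangles and deficiency $O(n\mu)$ whose lower side is $\Pi'$. Its upper side is a translate of $\beta_u(\Pi^+)$, and its two lateral edges are $O(\mu/h)$-copies of $\beta_u(\vv)$.
\end{lemma}
\begin{proof}
Each edge $P_{i-1}P_i=\uu_a$ of $\Pi$ is the sum of $\uu_{a-1}$ and $\uu_{a-2}$, one ascending and one descending. Taking the ascending one first gives a unit triangle on this edge whose apex $A_i$ is higher than both $P_{i-1}$ and $P_i$. For $0<i<n$, add the parallelogram spanned at $P_i$ by $P_iA_i$ and $P_iA_{i+1}$. It lies above the triangles, in the vertical strip between $A_i$ and $A_{i+1}$. These triangles and parallelograms thus form a collar of bounded thickness along $\Pi$.

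For large $C_0$, the vector $\vv$ is steeper than all edges of $\Pi$, of $\Pi^+$ and of the collar, and $\Pi^++\vv$ lies above the collar. So $Q$ is simple and contains the collar. By Lemma~\ref{lem:flip}, $Q$ has a unit triangulation that contains all edges of the collar.

Consider an edge $e$ leaving $P_i$ that is not an edge of $\Pi$. If $0<i<n$, then $e$ lies in the parallelogram at $P_i$. It therefore belongs to a fixed finite set of units and has $e_y\ge1$. If $i\in\{0,n\}$, then $e$ lies in the angle between the edge to the apex and $\vv$, so again $e_y\ge1$. All these edges point upward. In particular, none of them joins two vertices of $\Pi$.

Fix a large constant $C_1$. After applying $\beta_u^{-1}$ and a translation to $\Pi'$, we may assume
\[
P'_i=P_i+(s_i,t_i),\qquad s_0=s_n=0,\qquad |s_i|\le\mu,\qquad C_1\mu\le t_i\le(C_1+2)\mu .
\]
Move each $P_i$ to $P_i'$ and leave all other vertices fixed. For small $c_0$, no coordinate of any edge changes sign, so orientations are preserved by Lemma~\ref{lem:sign}. An edge $e$ as above now has
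\[
|k|=(1-s_i/e_x)(1-t_i/e_y)\le1 .
\]
This is clear for $i\in\{0,n\}$. For the other $i$ it holds because $t_i\ge C_1|s_i|$ and $e$ belongs to a fixed finite set. Hence we have a patch.

By the shoelace formula, moving one boundary vertex changes the total area by half the determinant of its displacement and the difference of its two neighbors. This is $O(\mu)$ for every $P_i$. For $P_0$ and $P_n$ we use that the displacement is vertical and that the neighbors differ by $O(1)$ horizontally. So the deficiency is $O(n\mu)$. The lateral edges have become $\vv-(0,t_0)$ and $\vv-(0,t_n)$. Undoing the normalization completes the proof.
\end{proof}

By the symmetries \eqref{eq:sym}, the lemma also attaches a polygon below a path. It also attaches a \emph{column} to the left or right of a path that is modeled on one or two edges from $\{\vv_{l-1},\vv_l\}$. In that case $\Pi^+$ is the single edge that is their sum, and the lateral edges are $\pm\uu_0$. To see this, exchange the coordinates and apply the third map in \eqref{eq:sym} with exponent $-l$, followed by the first if necessary. This gives the situation of the lemma with $n\le2$, $V=O(1)$ and $h=\varphi^l$.

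\subsection{The core}

Let $m$ be a large even integer. Choose an even $i$ and an odd $r$ such that
\begin{equation}\label{eq:param}
m^2\le p:=L_i\le3m^2,\qquad \varphi^r\ge p^3,
\end{equation}
and put $q:=L_{i+2}$.

\begin{lemma}[Core]\label{lem:core}
There is an admissibly triangulated quadrilateral $K_0$ of deficiency $O(1)$ with the following boundary. The bottom side consists of $p$ edges $\uu_0$. The top side consists of $q$ equal edges with $k=1$ that are $O(p^{-2})$-copies of $\uu_{-2}$. The left and right sides are single edges that are $O(p^{-2})$-copies of $\vv_r$.
\end{lemma}
\begin{proof}
Put $p':=q^2/p$. For $H>0$ put $s:=1/(H+p')$, and choose $H$ so that $(p-s)H=S_{r+i}$. The quadrilateral with vertices $(0,-p)$, $(p,0)$, $(p-s,H+p')$, $(-s,H)$ is cut by axis-parallel segments into the box $[0,p-s]\times[0,H]$ and four right triangles, one on each side.

Lemma~\ref{lem:fib} applies to the box. The bottom triangle has legs $p,p$ and the top triangle has legs $p,p'$, so Lemma~\ref{lem:lucas} applies to both. The other two triangles have hypotenuses $(-s,H+p)$ and $(-s,H+p')$, and they are admissible. Now apply Lemma~\ref{lem:glue}.

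The top edges equal $(p/q,q/p)$, and $p/q=\varphi^{-2}(1+O(p^{-2}))$. By \eqref{eq:param}, each of $H$, $H+p$ and $H+p'$ is $\varphi^r(1+O(p^{-2}))$. This gives the claims about the boundary.
\end{proof}

\subsection{Encoding digits}

\begin{lemma}[Digits]\label{lem:digits}
Under \eqref{eq:param}, put $w_j:=\sqrt5\,L_{r-i-3+j}$. There is a number $X$ with $0<X\le Cp\varphi^{r+m}$ such that
\[
E\Bigl(X+\sum_{j=0}^{m-1}\omega_jw_j\Bigr)\le C\qquad\text{for all }\omega\in\{0,1\}^m .
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: Growth.}
We build patches $K_0,K_1,\dots,K_p$, each with four sides. For a small $\theta$ that is estimated in Step 2, the patch $K_j$ has the following boundary.
\begin{itemize}
\item The bottom side is a $\theta$-copy of the path with $j$ edges $\uu_0$, then $p$ edges $\uu_0$, then $j$ edges $\uu_0$.
\item The top side is a $\theta$-copy of the path with $j$ edges $\uu_0$, then $q$ edges $\uu_{-2}$, then $j$ edges $\uu_0$.
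\item On each of these two sides, the $p$ or $q$ middle edges are equal to one another and have $k=1$.
\item The left and right sides are single edges that are $\theta$-copies of $\vv_{r+\min(j,m)}$.
\end{itemize}
For $j<m$, we obtain $K_{j+1}$ by three attachments (Figure~\ref{fig}). First attach a \emph{strip}, with $\Pi^+=\Pi$ and lateral edges $\vv_{r+j-1}$. It goes on the top side if $\omega_j=0$ and on the bottom side if $\omega_j=1$. The left and right sides are now copies of the same path, made of $\vv_{r+j}$ and $\vv_{r+j-1}$. Attach a column to each of them, with far side $\vv_{r+j+1}$.

For $m\le j<p$, attach only two columns, with far side $\vv_{r+m}$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85]
\draw[fill=gray!20] (0,0) rectangle (6,2);
\draw[fill=blue!10] (0,2) rectangle (6,3.2);
\draw[fill=orange!15] (-0.9,0) rectangle (0,3.2);
\draw[fill=orange!15] (6,0) rectangle (6.9,3.2);
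\node at (3,1) {$K_j$};
\node at (3,2.6) {strip};
\node[rotate=90] at (-0.45,1.6) {column};
\node[rotate=90] at (6.45,1.6) {column};
\node[right] at (0,1) {$\vv_{r+j}$};
\node[right] at (0,2.6) {$\vv_{r+j-1}$};
\node[left] at (-0.9,1.6) {$\vv_{r+j+1}$};
\node[above] at (-0.45,3.2) {$\uu_0$};
\node[above] at (6.45,3.2) {$\uu_0$};
\end{tikzpicture}
\caption{Schematic view of the step from $K_j$ to $K_{j+1}$ for $\omega_j=0$. No side is exactly axis-parallel.}
\label{fig}
\end{figure}

Finally, attach one more polygon to the top and one to the bottom of $K_p$, with lateral edges $\vv_{r+m}$. By \eqref{eq:units}, the model paths of these two sides have the sums
\[
2p\,\uu_0+q\,\uu_{-2}=\uu_{-i-4}+2\uu_{-i}+3\uu_i,\qquad 3p\,\uu_0=3\uu_i+3\uu_{-i}.
\]
As $\Pi^+$ we take the six units on the right-hand side, from left to right in the order shown.

\medskip\textbf{Step 2: Error control.}
Suppose that all boundary edges are $\theta$-copies of their models before an attachment. Then $|\log u|\le\theta$. After applying $\beta_u^{-1}$ in the coordinates of Lemma~\ref{lem:attach}, each edge of $\Pi'$ differs from its model by $O(\theta)$. For a column this gives $\mu=O(\theta)$.

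For the top or bottom side of $K_j$, the $2j$ outer edges contribute a total error of $O(j\theta)$. The total width agrees with that of the model, so the width of the middle run is also correct up to $O(j\theta)$. Its edges are equal and have $k=1$. Hence each of them is correct up to $O(j\theta/p)$ in both coordinates, and $\mu=O(j\theta)$.

After the attachment, the new far side is a $\theta$-copy of its model, and the lateral edges are $(\theta+O(\mu/h))$-copies. The middle edges of the far side of a strip are again equal and have $k=1$. We always have $h\ge p^3/\varphi$ and $V=O(p)$. So each of the at most $3p+2$ attachments multiplies $\theta$ by $1+O(p^{-2})$. By induction, $\theta=O(p^{-2})$ and $\mu=O(1/p)$ throughout, and Lemma~\ref{lem:attach} applies at every stage when $m$ is large.

The deficiencies of the strips, the columns and the last two polygons add up to
\[
O\bigl(m\cdot p\cdot mp^{-2}\bigr)+O\bigl(p\cdot p^{-2}\bigr)+O\bigl(p\cdot p\cdot p^{-2}\bigr)=O(1).
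\]

\medskip\textbf{Step 3: Closing the box.}
The top and bottom sides are now chains of six ascending edges. The left and right sides are chains of three descending edges, because $r+m$ is odd. To the outside of each chain, attach the region bounded by the chain, one horizontal segment and one vertical segment.

Axis-parallel cuts divide such a region into admissible right triangles on the edges of the chain, and boxes with sides $|e_x|$ and $|f_y|$ for edges $e,f$ of the chain. On the top and bottom, the chosen order gives $e_x\le f_x$ for every box that occurs, so its area is at most $1$. On the left and right, the areas are at most $e^{2\theta}\le2$. By Lemma~\ref{lem:glue}, each region has an admissible triangulation with $O(1)$ triangles that does not subdivide the edges of the chain.

The boundary of the resulting patch runs right, up, left and down, once each. So the patch triangulates a box, with deficiency $O(1)$. This box has width $O(p)$ and height $O(\varphi^{r+m})$.

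\medskip\textbf{Step 4: Counting triangles.}
The sum of the bottom model path minus that of the top model path is, for every $j$,
\[
\bb:=p\,\uu_0-q\,\uu_{-2}=\uu_{-i}-\uu_{-i-4}=\sqrt5\,(\varphi^{-i-2},-\varphi^{i+2}).
\]
At step $j$, the lattice polygon of a bottom strip therefore exceeds that of a top strip in area by
\[
\det(\bb,\vv_{r+j-1})=\sqrt5\,L_{r+j-i-3}=w_j .
\]
The lattice polygons of the two columns have total area $2\det(\uu_0,\vv_{r+j+1})$ for either choice. The later lattice polygons do not depend on $\omega$.

The box thus has $N_0+\sum_j\omega_jw_j/A^*+O(1)$ triangles, where $N_0$ is independent of $\omega$. Its area is $A^*N_0+\sum_j\omega_jw_j+O(1)$. Put $X:=A^*N_0-C$ for a sufficiently large constant $C$, and shrink the box to the area $X+\sum_j\omega_jw_j$. This increases the deficiency by $O(1)$.
\end{proof}

\begin{proposition}[Adjustable boxes]\label{prop:adjust}
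There are constants $\lambda_0$ and $C$ such that the following holds whenever $\lambda:=\log(R/\rho)\ge\lambda_0$ and $\rho\ge\lambda^5$. There is a number $X$ with $0<X\le\lambda^5R$ such that for every $t\in[0,R]$ some $t'\in[0,t]$ satisfies
\[
t-t'\le\rho\qquad\text{and}\qquad E(X+t')\le C .
\]
\end{proposition}
\begin{proof}
Let $m$ be the least even integer with $\varphi^m\ge C_2R/\rho$, for a large constant $C_2$. Choose $p=L_i$ as in \eqref{eq:param}, so that $p\asymp\lambda^2$. Let $r$ be the largest odd integer with $w_0\le\rho$. Then $w_0\asymp\rho$ and $\varphi^r\asymp p\rho$. Since $\rho\ge\lambda^5$, we have $\varphi^r\ge p^3$ for large $\lambda$.

Lemma~\ref{lem:digits} gives $X=O(p^2\rho\varphi^m)=O(\lambda^4R)$. By the choice of $C_2$ we have $w_{m-1}\ge R$. Since $w_{j+1}\le2w_j$, the greedy choice of $\omega$ gives a sum $t'\le t$ with $t-t'<w_0$.
\end{proof}

\section{Structure of triangulations with small excess}\label{sec:str}

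We now show that a small excess forces $S/A^*$ to be close to a short signed sum of Fibonacci numbers. Throughout this section, we fix an admissible triangulation of a square of side $\ell=\sqrt S$ with deficiency at most $D$, where $D\ge1$.

Let $\delta_0<1/10$ be a sufficiently small absolute constant. A triangle is \emph{good} if $\delta(T)\le\delta_0$. A vertex is \emph{regular} if the triangles containing it have total deficiency at most $\delta_0$. There are at most $3D/\delta_0$ irregular vertices. They include all boundary vertices and all vertices of triangles that are not good.

\subsection{Lattice charts}

Let $\Gamma$ be the group of maps $z\mapsto\pm\beta_{\varphi^{2a}}(z)+z_0$ with $a\in\Z$ and $z_0\in\Lambda$. A \emph{chart} of a good triangle is an orientation-preserving affine map $\psi=(\xi,\eta)$ onto a unit triangle that preserves the sign of each edge product.

\begin{lemma}[Charts]\label{lem:chart}
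Every good triangle $T$ has a chart, which is unique up to $\Gamma$. Each chart has a \emph{scale} $u\ne0$ such that every edge $e$ of $T$ satisfies
\begin{equation}\label{eq:scale}
d\xi(e)=u\,e_x\,(1+O(\delta(T))),\qquad d\eta(e)=u^{-1}e_y\,(1+O(\delta(T))).
\end{equation}
A chart continues uniquely across an edge to an adjacent good triangle $T'$, and its scale changes by a factor $1+O(\delta(T)+\delta(T'))$. Continuation around a regular vertex returns the original chart.
\end{lemma}
\begin{proof}
Let $e,f$ be the edges leaving a vertex of $T$, with $k_1=k(e)>0$ and $\det(e,f)=2|T|$. Put $k_2=k(f)$ and $k_3=k(e-f)$. After a boost, $e=(1,k_1)$, and $f$ is determined by
\[
f_y+k_1f_x=k_1+k_2-k_3,\qquad f_y-k_1f_x=2|T| .
\]
At a mixed vertex with $k_1=1$, these equations give a unit triangle, because $k_1+k_2-k_3$ is an odd integer and $2|T|=\sqrt5$. By Lemma~\ref{lem:single}, the boosted triangle is within $O(\delta(T))$ of this unit triangle. This proves existence and \eqref{eq:scale}.

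The group $\Gamma$ acts simply transitively on the directed unit lattice segments with a given sign of $k$. A triangle on a given side of such a segment is determined by its edge products. This proves uniqueness and continuation. Comparing \eqref{eq:scale} on the common edge bounds the change of scale.

Continuation around a regular vertex changes the chart by an element of $\Gamma$ that fixes the image of the vertex and multiplies the scale by $1+O(\delta_0)$. For small $\delta_0$ this element is the identity.
\end{proof}

\begin{lemma}[Development along a path]\label{lem:path}
Let $\gamma$ be a path from $z$ to $z'$ made of segments in distinct good triangles $T_1,\dots,T_n$, passing from each to the next through a common edge. Put $\Sigma:=\sum_i\delta(T_i)$. Continue a chart of $T_1$ along $\gamma$, and let $u_i$ be its scale on $T_i$.
\begin{enumerate}
\item[(a)] We have $e^{-C\Sigma}\le u_i/u_1\le e^{C\Sigma}$ and
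\[
\bigl\|\beta_{u_1}^{-1}(\psi(z')-\psi(z))-(z'-z)\bigr\|_\infty\le C\Sigma e^{C\Sigma}\ell .
\]
\item[(b)] Suppose that $\gamma$ closes up on a common edge of $T_n$ and $T_1$, and that $\Sigma\le\delta_0$. Then the chart returns up to a translation, and
\[
\int_\gamma(\xi-\xi(z))\,d\eta=\int_\gamma x\,dy+O(\Sigma S),
\]
where $\xi(z)$ is the initial value of $\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\delta_i=\delta(T_i)$. The bound on the scales follows from Lemma~\ref{lem:chart}. After translations and a boost of the target, we may assume $z=0$, $\psi(z)=0$ and $u_1=1$.

By \eqref{eq:scale}, on the $i$th segment we have $\xi=u_i(x+a_i+g_i)$. Here $a_i$ is a constant, and $g_i$ is affine, vanishes at the start of the segment, and is $O(\delta_i\ell)$ on it. Continuity of $\xi$ gives
\[
a_1=0,\qquad |a_{i+1}-a_i|\le C(\delta_i+\delta_{i+1})(\ell+|a_i|).
\]
Hence $\ell+|a_i|\le e^{C\Sigma}\ell$, and the sequence $(a_i)$ has total variation at most $C\Sigma e^{C\Sigma}\ell$. The same holds for $\eta$, with $y$ and $u_i^{-1}$ in place of $x$ and $u_i$. This proves (a).

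In (b), the chart returns up to an element of $\Gamma$ that multiplies the scale by $1+O(\delta_0)$. Such an element is a translation. In $\xi\,d\eta$ the factors $u_i$ and $u_i^{-1}$ cancel, so the $i$th segment contributes $\int x\,dy+a_i\Delta y_i+O(\delta_iS)$. Summation by parts gives $\sum_ia_i\Delta y_i=O(\Sigma S)$.
\end{proof}

\subsection{An approximate formula for the area}

\begin{proposition}[Short Fibonacci sums]\label{prop:sparse}
There is a constant $C_3$ such that the following holds for all $D\ge1$. Define
\[
r_0:=\lceil e^{C_3D}\rceil,\qquad r_{j+1}:=\lceil\exp(r_j^4)\rceil,\qquad J:=\lceil C_3D\rceil .
\]
If $E(S)\le D$ and $S\ge r_{J+1}$, then there are an index $j\le J$ and a sum $\Phi$ of at most $r_j^3$ terms $\pm F_a$, each with $F_a\le r_jS$, such that
\[
|S-A^*\Phi|\le r_j^2\,S/r_{j+1}.
\]
\end{proposition}
\begin{proof}
\textbf{Step 1: A level with small deficiency.}
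Let $d(v)$ be the graph distance from a vertex $v$ to the boundary, and extend $d$ affinely over each triangle. There are at most $3D/\delta_0$ irregular vertices. So for large $C_3$ there is an index $j\le J$ such that no irregular vertex satisfies $r<d(v)\le R$, where $r:=r_j$ and $R:=r_{j+1}$.

For an integer $t$, the level set $\{d=t+\frac12\}$ is a possibly empty union of disjoint simple closed curves. A triangle meets at most one of these level sets, and it does so in one segment. Hence we can choose $t$ with $r<t<R$ such that the triangles met have total deficiency $\Sigma\le2D/R\le\delta_0$.

Every point of $U:=\{d\le t+\frac12\}$ is joined to the boundary within $U$. So $U$ is the square with disjoint open discs $H_a$ removed, which we call \emph{holes}. Let $\gamma_a$ be the boundary of $H_a$, and let $\Sigma_a$ be the deficiency of the triangles it meets. Then $\sum_a\Sigma_a=\Sigma$.

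\medskip\textbf{Step 2: Cutting into discs.}
For each interior vertex, fix a neighbor that is closer to the boundary. Following these neighbors defines its \emph{descending path}. Let $G$ be the graph formed by the irregular vertices with $d\le r$, all edges between them, and their descending paths. It contains the boundary of the square, is connected, and has $O(Dr)$ edges.

A triangle that meets $U$ and is not good has all three edges in $G$, so it is a face of $G$. These faces have total area $O(D)$. Let $\Omega$ be any other bounded face of $G$. It is an open disc. All its triangles that meet $U$ are good, and all vertices in $\Omega\cap U$ are regular.

For each hole $H_a\subset\Omega$, choose a point where $\gamma_a$ crosses an edge. Let $\pi_a$ run from this point along the edge to its endpoint of level $t$, and then along the descending path until it first meets $G$. The paths $\pi_a$ form a forest attached to $G$. Removing the closed holes and this forest from $\Omega$ leaves an open disc $\Omega'$. By Lemma~\ref{lem:chart}, a chart continues to a single-valued map $\psi=(\xi,\eta)$ on $\Omega'$.

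Each triangle contributes at most one convex piece to $\Omega'$, and any two pieces are joined by a chain of distinct pieces. Normalize by $\Gamma$ so that one scale lies in $[1,\varphi^2]$. Translate so that a vertex of $G$ on the boundary walk of $\Omega'$ is mapped to the origin. By Lemma~\ref{lem:path}(a), there is a number $M=e^{O(D)}$ such that on $\Omega'$ all scales satisfy $|u|^{\pm1}\le M$, and $|\xi|,|\eta|\le M\ell$.

On a triangle $T$, the Jacobian of $\psi$ is $1/(1-\delta(T))$. Stokes' theorem gives
\begin{equation}\label{eq:stokes}
|\Omega'|=\oint_{\partial\Omega'}\xi\,d\eta+O(D_\Omega),
\end{equation}
where $D_\Omega$ is the deficiency of the triangles in $\Omega$.

\medskip\textbf{Step 3: Evaluating the boundary integral.}
The boundary walk of $\Omega'$ has three kinds of parts.

\emph{Holes.} Each curve $\gamma_a$ is traversed once, clockwise. By Lemma~\ref{lem:path}, the chart returns up to a translation $\bb_a$ with $\|\bb_a\|_\infty=O(M\Sigma_a\ell)$. The curve contributes $-|H_a|+O(M^2\Sigma_aS)$.

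\emph{The forest.} Each forest edge is traversed twice, in opposite directions. Its two images differ by the translation $\sum\bb_a$, summed over the paths $\pi_a$ that contain it. This follows by induction from the holes toward $G$, since the forest vertices outside $G$ and the curves $\gamma_a$ are regular. The forest therefore contributes $\pm\sum_a(\bb_a)_x\Delta_a$, where $\Delta_a$ is the sum of the increments of $\eta$ over the edges of $\pi_a$. Along one side of $\pi_a$, the images of consecutive edges are separated by jumps that are sums of the $\bb_{a'}$ over disjoint sets of holes. Thus $|\Delta_a|=O(M\ell)$, and the contribution is $O(M^2\Sigma S)$.

\emph{Edges of $G$.} Their images are units $e_1,\dots,e_n$, in the order of the walk, with coordinates at most $2M\ell$ in absolute value. Between two consecutive ones the walk may go around some trees of the forest. The net displacement of such a detour is the sum of the corresponding $\bb_a$. Placing the units end to end therefore changes their contribution by $O(nM^2\Sigma S)$. The integral over the resulting chain is
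\[
\frac12\sum_{\mu<\nu}\det(e_\mu,e_\nu)+\frac12\,k\Bigl(\sum_\mu e_\mu\Bigr).
\]
Since $\sum_\mu e_\mu=-\sum_a\bb_a$, the last term is $O(M^2\Sigma S)$.

Now insert the three contributions into \eqref{eq:stokes}, and use $|\Omega|=|\Omega'|+\sum_{H_a\subset\Omega}|H_a|$. The areas of the holes cancel, and we obtain
\[
|\Omega|=\frac12\sum_{\mu<\nu}\det(e_\mu,e_\nu)+O(nM^2\Sigma S+D_\Omega).
\]

\medskip\textbf{Step 4: Summing over the faces.}
By \eqref{eq:units}, each term $\frac12\det(e_\mu,e_\nu)$ equals $\pm A^*F_a$ with $F_a=O(M^2S)$. The numbers $n$ of all faces add up to $O(Dr)$. Hence $S=A^*\Phi+O(D^2M^2rS/R+D)$, where $\Phi$ has $O(D^2r^2)$ terms. We have $S\ge R$ and $r\ge e^{C_3D}$, and $M=e^{O(D)}$ does not depend on $C_3$. So the stated bounds hold when $C_3$ is large.
\end{proof}

\section{Proofs of Main Theorems}\label{sec:proofs}

\subsection{Interpolations over boxes}\label{sec:pmain}

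\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper bound.}
Lemma~\ref{lem:single} gives $E(S)\ge0$. Since $E$ is bounded on bounded sets, we may assume that $S$ is large. Fix a large constant $a_*$, and define
\[
a_0:=\sqrt S,\qquad a_{l+1}:=(\log a_l)^6 .
\]
Let $n$ be the last index before the sequence drops below $a_*$. Then $n=O(\log^*S)$, $a_n=O(1)$, and $a_{l+1}\le\sqrt{a_l}$ for $l<n$. Consider the chain
\begin{equation}\label{eq:chain}
S/a_n>S/a_{n-1}>\dots>S/a_0=a_0>a_1>\dots>a_n .
\end{equation}
Each pair $(R,\rho)$ of consecutive terms has ratio $a_l/a_{l+1}$ for some $l<n$, and
\[
\tfrac12\log a_*\le\lambda=\log(R/\rho)\le a_{l+1}^{1/6},\qquad \rho\ge a_{l+1}\ge\lambda^5,\qquad R\le S/a_{l+1}.
\]
Proposition~\ref{prop:adjust} therefore applies to each pair and gives a number $X\le S\,a_{l+1}^{-1/6}$. For large $a_*$, these $2n$ numbers add up to at most $S/2$.

Subtract all of them from $S$. From the remainder, subtract the largest possible area of a Fibonacci box, and repeat. Each subtraction reduces the remainder by a fixed factor, so after $O(1)$ steps it is at most $S/a_n$. Next, pass through the pairs of \eqref{eq:chain} in order. At the pair $(R,\rho)$, the remainder $t$ is at most $R$, and subtracting the number $t'$ from Proposition~\ref{prop:adjust} leaves at most $\rho$. The final remainder is at most $a_n=O(1)$.

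We have written $S$ as the sum of $O(1)$ areas of Fibonacci boxes, $2n$ numbers $X+t'$, and a bounded remainder. Each summand has excess $O(1)$. Lemma~\ref{lem:glue} gives $E(S)=O(\log^*S)$.

\medskip\textbf{Lower bound.}
Let $X$ be large and put $D:=c\log^*(2X)$. In Proposition~\ref{prop:sparse} we have $\log^*r_{j+1}\le\log^*r_j+2$, so $\log^*r_{J+1}=O(D)$. For small $c$ this gives $r_{J+1}\le X$. The proposition then applies to every $S\in[X,2X]$ with $E(S)\le D$.

Fix $j\le J$, and write $r=r_j$ and $R=r_{j+1}$. Discard from $\Phi$ all terms with $F_a<X/R$. The total error is then $O(r^3X/R)$. Only $O(\log R)=O(r^4)$ Fibonacci numbers lie in $[X/R,2rX]$, so at most $(Cr^4)^{r^3}$ sums remain possible. The values of $S$ that belong to this $j$ thus form a set of measure at most
\[
(Cr^4)^{r^3}\cdot Cr^3X\,e^{-r^4}\le X/r .
\]
Summing over $j$ gives a measure of at most $2X/r_0$. This is $o(X)$, because $D\to\infty$.
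\end{proof}

\subsection{Fibonacci boxes and polygons}\label{sec:pother}

\begin{proof}[Proof of Theorem~\ref{thm:fib}]
Lemma~\ref{lem:fib} gives $N(S_n)\le2F_n$. The area bound gives $N(S_n)\ge2F_n-4/\sqrt5>2F_n-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Scale to $\varepsilon=1/4$, and let $S$ be the area of a bounding box of the scaled polygon.

First consider a right triangle with axis-parallel legs whose lengths have product $\lambda^2\le S$. Write $\lambda$ greedily as a sum of $O(\log S)$ numbers $L_n$ with even $n\ge2$ and at most three numbers in $(0,1]$. Divide the hypotenuse in these proportions. Axis-parallel cuts then split the triangle into the right triangles on these segments and $O(\log S)$ boxes. Each of the smaller right triangles is either admissible or covered by Lemma~\ref{lem:lucas}. By Theorem~\ref{thm:main}(i), the pieces have total excess $O(\log S\log^*S)$.

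Vertical cuts through the vertices divide $P$ into trapezoids and triangles. A trapezoid can be cut vertically into trapezoids so narrow that a horizontal segment crosses each of them from one vertical side to the other. Their number does not depend on the scale. Each splits into at most one box and two right triangles. A triangle with a vertical side can be cut vertically into $O_P(\log S)$ homothetic trapezoids, halving the size each time, and one admissible tip.

Altogether, axis-parallel cuts divide $P$ into $O_P(\log S)$ boxes, right triangles and admissible triangles. Lemma~\ref{lem:glue} completes the proof.
\end{proof}

\subsection{General and one-sided approximations}\label{sec:pgen}

We use the following result of \cite[Sections 5.2 and 5.3]{BHH}. If $xy$ has an affine approximation over a triangle with error in an interval of length $\sigma$, then the triangle has area at most $16\sqrt3\,\sigma/9$. This value is attained, and only when the edge products are $\pm\frac{16\sigma}9(1,1,-2)$ in some order. (Uniqueness follows from the proof given there, since \eqref{eq:area} is strictly convex in each variable and the competing cases are excluded by strict inequalities.) The feasible triples of edge products form a compact set.

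\begin{proof}[Proof of Theorem~\ref{thm:gen}]
By scaling and a boost, we may assume that $\sigma=1$ and that $B$ is a square.

\textbf{Upper bound.}
Restrict an optimal periodic tiling from \cite{BHH} to $B$. Only $O(\sqrt{|B|})$ triangles meet the boundary. Divide each clipped triangle by diagonals into $O(1)$ triangles, and keep its affine function on all of them.

\medskip\textbf{Lower bound.}
Take a feasible triangulation with $N$ triangles. Call a triangle \emph{balanced} if each of its edge products is within $1/2$ of the corresponding entry of one of the optimal triples. Let $b$ be the number of unbalanced triangles. By compactness, each of them falls short of the maximum area by at least a fixed amount. So it suffices to prove $b\ge c\sqrt{|B|}$.

A balanced triangle has one \emph{long} edge, with $|k|>3$, and two \emph{short} edges, with $1<|k|<3$. The short edges have the sign opposite to that of the long edge. Call a vertex \emph{inner} if all its triangles are balanced. No boundary vertex is inner.

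At an inner vertex all long edges have the same sign, because a common edge determines the sign pattern of both adjacent triangles. Two consecutive edges at the vertex cannot both be long. If both are short, they point into the same quadrant, since otherwise the third edge of their triangle would have the same sign as they do. So in going around the vertex we skip no quadrant. It follows that the vertex has exactly two long edges, and that they point into opposite quadrants.

The long edges of the balanced triangles therefore split into paths that are monotone in both coordinates and end at vertices that are not inner. By the Cauchy--Schwarz inequality, each such path satisfies
\[
\sum_e\sqrt{|k(e)|}\le\Bigl(\sum_e|e_x|\Bigr)^{1/2}\Bigl(\sum_e|e_y|\Bigr)^{1/2}\le\sqrt{|B|},
\]
so it has at most $\sqrt{|B|}$ edges.

At any vertex, two long edges that point into the same quadrant are separated by an unbalanced triangle. A vertex with $b_v\ge1$ unbalanced triangles is thus an end of at most $4+b_v\le5b_v$ paths. Hence there are at most $15b$ paths. There are at least $(N-b)/2$ long edges, so $N-b\le30\,b\sqrt{|B|}$. Since $N\ge3\sqrt3\,|B|/16$, the claim follows.
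\end{proof}

\section{Conclusion}

For interpolations of $xy$ over a box, the area bound gives the optimal number of triangles up to an additive term of order $\log^*(|B|/\varepsilon)$, and for almost all boxes this order cannot be improved. The reason is that optimal interpolation triangles of all aspect ratios fit together in one lattice. The optimal triangles for general approximations are larger, but their long edges form chains that must end in defects, and this forces an excess of order $\sqrt{|B|/\varepsilon}$.

Several questions remain. We have not estimated the constants in Theorem~\ref{thm:main}, and for moderate accuracies the Fibonacci boxes are the practical part of the construction. We do not know whether $N(S_n)=2F_n$ for large odd $n$, or what the true order of the excess is in Theorem~\ref{thm:poly}. Continuous approximations with deviations at the vertices are not covered by our results.

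\begin{thebibliography}{9}

\bibitem{ARW}
D.~Atariah, G.~Rote, and M.~Wintraecken.
Optimal triangulation of saddle surfaces.
\emph{Beitr. Algebra Geom.} 59 (2018). arXiv:1511.01361.

\bibitem{BBHK}
A.~B\"armann, R.~Burlacu, L.~Hager, and K.~Kutzer.
An approximation algorithm for optimal piecewise linear interpolations of bounded variable products.
\emph{J. Optim. Theory Appl.} (2023). doi:10.1007/s10957-023-02292-3.

\bibitem{BD}
M.~Boshernitzan and V.~Delecroix.
From a packing problem to quantitative recurrence in $[0,1]$ and the Lagrange spectrum of interval exchanges.
\emph{Discrete Analysis} (2017). arXiv:1608.04591.

\bibitem{BHH}
R.~Burlacu, L.~Hager, and R.~Hildebrand.
Optimal triangulations for piecewise linear approximations of non-convex variable products.
arXiv:2604.04026 (2026).

\bibitem{Conway}
J.~H.~Conway.
\emph{The Sensual (Quadratic) Form}.
Mathematical Association of America, 1997.

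\bibitem{EG}
P.~Erd\H os and R.~L.~Graham.
On packing squares with equal squares.
\emph{J. Combin. Theory Ser. A} 19 (1975), 119--123.

\bibitem{MT}
Y.~N.~Minsky and S.~J.~Taylor.
Fibered faces, veering triangulations, and the arc complex.
\emph{Geom. Funct. Anal.} 27 (2017). arXiv:1605.08943.

\bibitem{PUIP}
Q.~Ploussard, M.~Usis, O.~Iwakin, and M.~Pavi\v{c}evi\'c.
When MILP beats QP: piecewise-linear reformulations of sequentially coupled bilinear programs.
arXiv:2608.27312 (2026).

\bibitem{Pottmann}
H.~Pottmann, R.~Krasauskas, B.~Hamann, K.~Joy, and W.~Seibold.
On piecewise linear approximation of quadratic functions.
\emph{J. Geom. Graph.} 4 (2000).

\end{thebibliography}

\end{document}
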